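\documentclass[conference]{IEEEtran}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Simultaneous Shaving of Local and Global Peaks in EV Charging with Multiple Parking Stations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A microgrid that charges electric vehicles (EVs) in several parking stations has a local peak at each station and a global peak at its grid connection. Each peak is easy to minimize alone, but the minimizing schedules disagree. This paper asks how close a single schedule can come to all the minima at once. For $m$ stations whose EVs arrive together, with arbitrary deadlines and rate limits, we find the exact worst-case trade-off. If every local peak may be $\alpha$ times its minimum, the global peak can be held to $\alpha m(1-(1-1/\alpha)^{1/m})$ times its minimum. In particular, all peaks can be within $e/(e-1)$ of optimal together. In the same model, one fixed profile per EV keeps every subset of EVs within a factor $e$ of its own minimum peak, and $e$ is optimal. With different arrival times, no constant works for all families of groups. If each EV belongs to at most $h$ metered groups and any two charging windows are nested or disjoint, the optimal factor is exactly $a_h=\inf_{\rho>1}(\rho+h-1)\ln\rho/(\rho-1)=\ln h+\ln\ln h+O(1)$. This is the constant that governs the harmonic mean of dependent p-values. For arbitrary windows the optimal factor lies between $a_h$ and $2a_h-1$.
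\end{abstract}

\section{Introduction}
EV charging is a large load, and much of it can be moved in time. Since equipment ratings and demand charges depend on the highest power drawn, a main use of this flexibility is peak shaving.

\subsection{Local and Global Peaks in a Microgrid}
Alinia, Hajiesmaili and Crespi~\cite{AHC} model a microgrid with $m$ parking stations. All EVs are present at the start, each with a demand, a deadline and a rate limit. Station $j$ has a local peak constraint $C_j$, and the stations share a global constraint $C_{\rm total}$. They select EVs to maximize revenue and apply valley filling within each station to lower the peak. They also point out that solving the stations separately need not solve the microgrid problem.

\subsection{The Conflict Between the Peaks}
The two kinds of peak conflict even when the selection is fixed and scheduling is centralized. Take two stations with one EV each, both needing one unit of energy. The first leaves after slot~1 and the second after slot~2. The global peak has minimum $1$, attained by charging the second EV entirely in slot~2. The second station has minimum peak $1/2$, attained by charging evenly. If that EV takes $x\le1/2$ in slot~1, these two peaks are $1+x$ and $2(1-x)$ times their minima. One of the factors is at least $4/3$.

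This leads to our question. \emph{How close can one schedule come to the minimum peak of every station and of the whole microgrid at the same time?} Equivalently, if each connection is sized for the best schedule of the EVs behind it, how much headroom makes the sizes compatible?

\subsection{Problem and Contributions}
We take the admitted EVs as given and charge all of them fully. Besides stations, we consider general metered \emph{groups}, such as the EVs on one feeder, on one phase or of one tenant. We make the following contributions.

\begin{itemize}
\item In the model of~\cite{AHC}, we determine the whole worst-case trade-off between local and global peaks for every $m$ (Theorem~\ref{thm:curve}). The best common factor is $1/(1-(1-1/m)^m)<e/(e-1)$.

\item In the same model, we give a profile that each EV computes from its own data and that keeps every subset of EVs within a factor $e$ of its minimum peak. No schedule guarantees a smaller constant, even for a chain of subsets (Theorem~\ref{thm:e}).

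\item With arbitrary arrival times, an unrestricted number of stations and rate limits that do not bind, the optimal global factor for local factor $\alpha>1$ is $2\alpha\ln\frac{\alpha}{\alpha-1}-1$ (Theorem~\ref{thm:arr}).

\item With arrival times, rate limits and at most $h$ groups per EV, the optimal factor is exactly $a_h$ when windows are nested or disjoint. It lies in $[a_h,2a_h-1]$ for arbitrary windows (Theorem~\ref{thm:h}). Groups that form a tree already force $\ln h+\ln\ln h-o(1)$ (Theorem~\ref{thm:tree}).
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:model} gives the model and its dual. Sections~\ref{sec:common} and~\ref{sec:arr} treat common and different arrival times. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:conc} states what remains open.

\section{Related Work}\label{sec:rel}

\subsection{Peak Minimization in a Single Station}
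One peak can be minimized by network flow methods~\cite{Horn,Win}. Chen, Megow and Schewior~\cite{CMS} characterize the optimum of the corresponding machine problem by the work forced into a set of times, a quantity we use throughout.

The constant $e$ is the optimal online ratio for fractional load balancing on a line hierarchy~\cite{BFN} and for peak minimization without rate limits~\cite{BKP,DMPY}. Those results compare a schedule with the optimum of each prefix of the input. Without rate limits, our profile in Theorem~\ref{thm:e} is the time reversal of a fractional schedule in the analysis of~\cite{DMPY}, and the lower bound uses their instance. What that theorem adds is a profile that respects rate limits at no loss, with the guarantee stated for all subsets.

\subsection{Local and Global Objectives in Multiple Stations}
Revenue under given local and global constraints is studied in~\cite{AHC}, building on~\cite{Jain}, and online in~\cite{ACN}. Local and system-wide charging objectives are compared numerically in~\cite{Sohet,VL}. Multi-organization scheduling~\cite{PRT} asks a related question about makespans when organizations share machines. To our knowledge, the worst-case conflict between separately minimized peaks has not been determined before.

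\subsection{Tools from Other Areas}
Lemma~\ref{lem:exp} is a form of Riesz's rising sun argument~\cite{Riesz}. A similar stretching of time sets is used for machine minimization in~\cite{CMS2}. Step~2 of the upper bound in Theorem~\ref{thm:h} is a quantile inequality from risk aggregation~\cite{EP,ELW}, and Lemma~\ref{lem:mix} is the matching coupling~\cite{WW,WPY}. Vovk and Wang~\cite{VW} used that theory to show that $a_h$ is the least multiplier that turns the harmonic mean of $h$ arbitrarily dependent p-values into a p-value. Our contribution there is to carry the inequality over to schedules with rate limits, and to turn the coupling into a charging instance.

\section{System Model}\label{sec:model}
The horizon $[0,T]$ consists of $T$ unit slots, and $|U|$ denotes the length of a set of times $U$. Each EV $i$ in a finite set $\xi$ has a window $I_i=[r_i,d_i]$ with integer endpoints, a demand $D_i>0$ and a rate limit $k_i\ge D_i/|I_i|$. A \emph{profile} of EV $i$ is a function $y_i$ that vanishes outside $I_i$ and satisfies $0\le y_i\le k_i$ and $\int y_i=D_i$. A \emph{schedule} gives a profile to every EV.

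The \emph{peak} of a group $S\subseteq\xi$ is $\sup_t\sum_{i\in S}y_i(t)$, and $C^*(S)$ is its minimum over all schedules. The stations $S_1,\dots,S_m$ partition $\xi$. We write $C_j^*=C^*(S_j)$ and $C^*=C^*(\xi)$. An \emph{$(\alpha,\beta)$-schedule} has peak at most $\alpha C_j^*$ at each station $j$ and global peak at most $\beta C^*$.

Averaging over each slot preserves the constraints and raises no peak. Slotted and continuous schedules are therefore interchangeable. In examples we allow rational endpoints, since time can be shifted and rescaled. Worst cases are taken over all horizons.

An instance has \emph{common arrival} if all $r_i=0$, as in~\cite{AHC}. It has \emph{laminar windows} if any two windows are nested or have disjoint interiors. It is \emph{uncapped} if $k_i\ge D_i$ for all $i$, so that rate limits never bind in a slotted schedule.

All our lower bounds use uncapped instances, so they hold for any value of the slackness parameter of~\cite{AHC}. They also hold when rate limits are tiny compared with the peaks, because splitting an EV into equal parts, with demand and rate divided, changes no achievable group load.

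\subsection{Problem formulation}
For a family $\mathcal G$ of groups, consider
\begin{align*}
Z:\ \min\ &\alpha\\
\text{s.t.}\ &\textstyle\sum_{i\in S}y_i(t)\le\alpha\,C^*(S),&&\forall S\in\mathcal G,\ \forall t,\\
&y_i\text{ is a profile of EV }i,&&\forall i.
\end{align*}
We call its optimum the \emph{peak ratio}. The numbers $C^*(S)$ and the peak ratio are values of linear programs of size polynomial in $|\xi|$, $|\mathcal G|$ and $T$.

The dual variables are \emph{prices}, that is, nonnegative functions on $[0,T]$ that are constant on slots. Let $\Gamma_i(p)$ be the minimum of $\int p\,y_i$ over the profiles of EV $i$.

\begin{lemma}\label{lem:dual}
The peak ratio is at most $\alpha$ if and only if all prices $(p_S)_{S\in\mathcal G}$ satisfy
\begin{equation}\label{eq:dual}
\sum_i\Gamma_i\Big(\sum_{S\ni i}p_S\Big)\le\alpha\sum_S C^*(S)\int p_S .
\end{equation}
\end{lemma}
\begin{proof}
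For necessity, multiply the constraints of $Z$ by the prices, sum and integrate. Conversely, the vectors that dominate the group loads of some slotted schedule form an upward closed polyhedron. If the vector $(\alpha C^*(S))_{S,t}$ lies outside it, a separating hyperplane has nonnegative coefficients. These are prices that violate \eqref{eq:dual}.
\end{proof}

Every profile of EV $i$ delivers at least
\[
f_i(U)=\big(D_i-k_i|I_i\setminus U|\big)^+
\]
during a set $U\subseteq\mathbb R$. Hence, for every group $S$,
\begin{equation}\label{eq:forced}
\textstyle\sum_{i\in S}f_i(U)\le C^*(S)\,|U| .
\end{equation}
Put $F_j=\sum_{i\in S_j}f_i$.

\begin{lemma}\label{lem:cut}
An $(\alpha,\beta)$-schedule exists if all unions of slots $A,B_1,\dots,B_m$ satisfy
\begin{equation}\label{eq:cut}
\sum_j\big(F_j(A\cup B_j)-\alpha C_j^*|B_j|\big)\le\beta C^*|A| .
\end{equation}
\end{lemma}
\begin{proof}
Form a network with arcs
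\[
\text{source}\to i\to(j,t)\to t\to\text{sink}
\]
of capacities $D_i$, $k_i$, $\alpha C_j^*$ and $\beta C^*$. The second arc is present when $i\in S_j$ and slot $t$ lies in $I_i$. A flow of value $\sum_iD_i$ is the required schedule.

Given a cut, let $A$ consist of the slots $t$ on the source side. Let $B_j$ consist of the slots $t\notin A$ with $(j,t)$ on the source side. The cut arcs at an EV $i\in S_j$ have capacity at least
\[
\min\{D_i,\,k_i|I_i\setminus(A\cup B_j)|\}=D_i-f_i(A\cup B_j).
\]
The other cut arcs have capacity $\beta C^*|A|+\alpha\sum_jC_j^*|B_j|$. By \eqref{eq:cut} the total is at least $\sum_iD_i$, and the max-flow min-cut theorem applies.
\end{proof}

\section{Scheduling with a Common Arrival Time}\label{sec:common}
In this section all $r_i=0$. We abbreviate $f_i([0,u])$ to $f_i(u)$, and likewise for $F_j$.

\subsection{Algorithms}
For stations under one global meter, we compute $C_1^*,\dots,C_m^*$ and $C^*$ separately. We then take a maximum flow in the network of Lemma~\ref{lem:cut}, with $\beta$ at least
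\[
\beta_m(\alpha)=\alpha m\Big(1-\big(1-\tfrac1\alpha\big)^{1/m}\Big).
\]
For $\alpha>1$, this increases with $m$ to $\beta_\infty(\alpha)=\alpha\ln\frac\alpha{\alpha-1}$.

For arbitrary groups we use Algorithm~\ref{alg}. It needs no information about the groups or the other EVs, so it can be combined with any admission rule.

\begin{algorithm}
\caption{FixedProfile($i$)}\label{alg}
\DontPrintSemicolon
\KwIn{$D_i$, $d_i$ and $k_i$}
$\hat y_i(t)\leftarrow\min\{k_i,\ f_i(et)/t\}$ for $0<t\le d_i$\;
$y_i\leftarrow\hat y_i\cdot D_i/\int_0^{d_i}\hat y_i$\;
charge at the average of $y_i$ in each slot\;
\end{algorithm}

\subsection{Analysis of local and global peaks}

\begin{theorem}\label{thm:curve}
Let $\alpha\ge1$. Every common-arrival instance with $m$ stations has an $(\alpha,\beta_m(\alpha))$-schedule. For each $\beta<\beta_m(\alpha)$, some such instance has no $(\alpha,\beta)$-schedule.
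\end{theorem}

\begin{proof}
Put $q=(1-1/\alpha)^{1/m}$. We verify \eqref{eq:cut}. Let $t=|A|$ and $u_j=|A\cup B_j|\ge t$, so that $|B_j|\ge u_j-t$. Since $|[0,d_i]\setminus U|\ge(d_i-|U|)^+$, we have $f_i(U)\le f_i(|U|)$. The $j$th term of \eqref{eq:cut} is therefore at most
\[
F_j(u_j)-\alpha C_j^*(u_j-t).
\]
If $t=0$, this is nonpositive by \eqref{eq:forced}. If $t>0$, then $C_j^*\ge F_j(u_j)/u_j$ bounds it by $F_j(u_j)w(u_j)$, where
\[
w(u)=1-\alpha+\alpha t/u .
\]
Discard the stations with $w(u_j)\le0$. If none remains, we are done. Otherwise number the rest so that $u_1\le\dots\le u_l$, and put $u_0=0$. Applying \eqref{eq:forced} to $\xi$ gives
\[
F_1(u_1)+\dots+F_j(u_j)\le C^*u_j\qquad(j\le l).
\]
The weights $w(u_j)$ are positive and nonincreasing. Summation by parts thus gives $\sum_{j\le l}F_j(u_j)w(u_j)\le C^*W$, where we set $u_j=u_l$ for $j>l$ and
\begin{align}
W&=\sum_{j=1}^m(u_j-u_{j-1})\,w(u_j)\nonumber\\
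&=t\Big(\alpha m-(\alpha-1)\frac{u_m}t-\sum_{j=2}^m\alpha\frac{u_{j-1}}{u_j}\Big).\label{eq:W}
\end{align}
The $m$ subtracted terms have product $(\alpha-1)\alpha^{m-1}u_1/t\ge(\alpha q)^m$. By the AM--GM inequality their sum is at least $m\alpha q$. Hence $W\le t\beta_m(\alpha)$, which proves \eqref{eq:cut}.

For the lower bound, first let $\alpha>1$. Give station $j$ one uncapped EV with deadline $u_j=q^{1-j}$ and demand $u_j-u_{j-1}$, where $u_0=0$. Charging the EVs one after another shows that $C^*=1$. Also $C_j^*=(u_j-u_{j-1})/u_j$.

Under local factor $\alpha$, EV $j$ receives at most $\alpha C_j^*(u_j-1)$ after time $1$. The energy drawn in $[0,1]$ is therefore at least the sum $W$ in \eqref{eq:W} with $t=1$. Every subtracted term now equals $\alpha q$, so $W=\beta_m(\alpha)$. As $W$ is continuous in the deadlines, nearby rational deadlines give $W>\beta$. For $\alpha=1$, use the instance for some $\alpha'>1$ with $\beta_m(\alpha')>\beta$.
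\end{proof}

\begin{corollary}
For common arrival and $m$ stations, the worst-case peak ratio of $\{S_1,\dots,S_m,\xi\}$ is
\[
\alpha_m=\frac1{1-(1-1/m)^m}<\frac e{e-1}.
\]
If $C_j^*\le C_j$ for all $j$ and $C^*\le C_{\rm total}$, then every EV can receive a fraction $1/\alpha_m$ of its demand under all these constraints together. No larger fraction can be guaranteed.
\end{corollary}
\begin{proof}
The inequality $\beta_m(\alpha)\le\alpha$ is equivalent to $\alpha\ge\alpha_m$. Dividing an $(\alpha_m,\alpha_m)$-schedule by $\alpha_m$ gives the fraction. Conversely, take an uncapped instance with $C_j=C_j^*$ and $C_{\rm total}=C^*$. Delivering a fraction $\theta$ and scaling up gives a $(1/\theta,1/\theta)$-schedule.
\end{proof}

\subsection{Analysis of the fixed profile}

\begin{theorem}\label{thm:e}
With common arrival, Algorithm~\ref{alg} returns a schedule in which every $S\subseteq\xi$ has peak at most $e\,C^*(S)$. For each $\alpha<e$, some common-arrival instance has a chain of groups with peak ratio above $\alpha$.
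\end{theorem}

\begin{proof}
By \eqref{eq:forced},
\[
\sum_{i\in S}\hat y_i(t)\le\frac1t\sum_{i\in S}f_i(et)\le e\,C^*(S).
\]
It remains to show $\int_0^{d_i}\hat y_i\ge D_i$, so that Line~2 only lowers the profile. Rescale so that $d_i=k_i=1$, drop the index, and put $\ell=1-D$. Then $f(u)=(\min\{u,1\}-\ell)^+$.

If $D\le1/e$, then $\hat y(t)=D/t$ on $[1/e,1]$, and this part has integral $D$. If $D>1/e$, put $t_1=\ell/(e-1)<1/e$. Then $\hat y$ equals $e-\ell/t$ on $[\ell/e,t_1]$, equals $1$ on $[t_1,D]$, and equals $D/t$ on $[D,1]$. Hence
\[
\int_0^1\hat y-D=D\ln\frac1D-(1-D)\ln\frac e{e-1}.
\]
The right side is concave in $D$ and vanishes at $D=1$. It is nonnegative at $D=1/e$ because $\ln\frac e{e-1}\le\frac1{e-1}$. So it is nonnegative on $[1/e,1]$.

For the lower bound, take $n$ uncapped EVs with $d_i=i$ and $D_i=1/i$, and groups $G_t=\{t,\dots,n\}$. Charging in deadline order gives $C^*(G_1)=1$ and, for $t\ge2$,
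\[
C^*(G_t)=\max_{t\le u\le n}\frac1u\sum_{i=t}^u\frac1i\le\sup_{u>0}\frac{\ln\frac u{t-1}}u=\frac1{e(t-1)}.
\]
Only $G_t$ can charge in slot $t$. With $H_n=\sum_{i\le n}1/i$, a schedule of ratio $\alpha$ thus satisfies $H_n\le\alpha(1+H_{n-1}/e)$. For $\alpha<e$ this fails when $n$ is large.
\end{proof}

\section{Scheduling with Different Arrival Times}\label{sec:arr}
The schedules in this section are the maximum flow of Lemma~\ref{lem:cut} and the optimum of $Z$. Sets of times can no longer be replaced by prefixes, so we stretch them instead.

\begin{lemma}\label{lem:exp}
Let $B$ be a union of slots and $0<\lambda\le1$. There is a set $H\subseteq\mathbb R$ with $|H|\le(2/\lambda-1)|B|$ such that every interval $I$ satisfies
\begin{equation}\label{eq:exp}
|H\cap I|\ge\min\{|I|,\ |B\cap I|/\lambda\}.
\end{equation}
If \eqref{eq:exp} is required only for a finite laminar family of intervals, one can have $|H|\le|B|/\lambda$.
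\end{lemma}
\begin{proof}
Feed a queue with fluid at rate $1/\lambda$ during $B$, and serve it at rate $1$. Its busy set $H^+$ contains $B$ and has length $|B|/\lambda$. Define $H^-$ in the same way with time reversed. Then $H=H^+\cup H^-$ satisfies the length bound.

If $I=[r,d]\subseteq H$, then \eqref{eq:exp} holds. Otherwise both queues are empty at some $z\in I$. The forward queue has served within $[r,z]$ all fluid that arrived there, so $|H^+\cap[r,z]|\ge|B\cap[r,z]|/\lambda$. The same holds for $H^-$ on $[z,d]$. Adding the two gives \eqref{eq:exp}.

For a laminar family, start with $H=\emptyset$ and process the intervals from shortest to longest. When $I$ is reached, $H\cap I$ lies in the maximal processed subintervals of $I$, so by induction $|H\cap I|\le|B\cap I|/\lambda$. Add points of $I$ until \eqref{eq:exp} holds with equality. Summing over the maximal intervals at the end gives $|H|\le|B|/\lambda$.
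\end{proof}

\subsection{Local and global peaks}

\begin{theorem}\label{thm:arr}
Let $\alpha>1$. Every uncapped instance has an $(\alpha,2\beta_\infty(\alpha)-1)$-schedule. No smaller global factor works for all uncapped instances with any number of stations.
\end{theorem}
\begin{proof}
We verify \eqref{eq:cut}. For a maximal interval $J$ of $A\cup B_j$, let $D(j,J)$ be the demand of the EVs of station $j$ whose windows lie in $J$. The instance is uncapped, so $F_j(A\cup B_j)=\sum_JD(j,J)$.

Put $\lambda_J=|A\cap J|/|J|$. We have $D(j,J)\le C_j^*|J|$ and $|B_j\cap J|\ge(1-\lambda_J)|J|$. The left side of \eqref{eq:cut} is therefore at most
\begin{multline*}
\sum_{j,J}D(j,J)\big(1-\alpha(1-\lambda_J)\big)^+\\
=\alpha\int_{1-1/\alpha}^1\ \sum_{j,J:\,\lambda_J\ge\lambda}D(j,J)\,d\lambda .
\end{multline*}
Apply Lemma~\ref{lem:exp} to $A$ and $\lambda$. Up to a null set, the resulting $H$ contains every $J$ with $\lambda_J\ge\lambda$. By \eqref{eq:forced}, the integrand is at most $(2/\lambda-1)C^*|A|$. Integration gives $(2\beta_\infty(\alpha)-1)C^*|A|$.

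For the lower bound, take the instance from Theorem~\ref{thm:curve}. For each $j\ge2$, add a station whose EV has window $[1-u_j,1]$ and demand $u_j-u_{j-1}$. The new EVs can be charged one after another before time $0$, so still $C^*=1$. Each must draw in $[0,1]$ the amount already computed for its mirror image, and the first EV draws $1$. The total is $2\beta_m(\alpha)-1$. Let $m\to\infty$.
\end{proof}

\subsection{Any family of groups}
For $h\ge2$, define
\[
a_h=\inf_{\rho>1}a_h(\rho),\qquad a_h(\rho)=\frac{(\rho+h-1)\ln\rho}{\rho-1}.
\]

\begin{theorem}\label{thm:h}
Consider instances with arbitrary rate limits in which each EV lies in at most $h\ge2$ groups. For laminar windows, the supremum of the peak ratio is exactly $a_h$. For arbitrary windows, it is at least $a_h$ and at most $2a_h-1$.
\end{theorem}

\begin{proof}[Proof of the upper bounds]
Let $\kappa(\lambda)=1/\lambda$ for laminar windows, and $\kappa(\lambda)=2/\lambda-1$ otherwise. Fix prices $(p_S)$. For a price $p$, let $p^{(i)}$ be the nonincreasing rearrangement on $[0,|I_i|]$ of its restriction to $I_i$. Put $\ell_i=|I_i|-D_i/k_i$ and
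\[
\Gamma_i^\lambda(p)=k_i\int_{\ell_i}^{|I_i|}p^{(i)}(\lambda x)\,dx .
\]
A cheapest profile charges at full rate at the cheapest times, so $\Gamma_i=\Gamma_i^1$. Note also that $f_i(U)=k_i(|U\cap I_i|-\ell_i)^+$.

\emph{Step 1: one group.} Fix a level $z>0$, and apply Lemma~\ref{lem:exp} to $B=\{p_S>z\}$. The set of $x\in[\ell_i,|I_i|]$ with $p_S^{(i)}(\lambda x)>z$ has length
\[
\big(\min\{|I_i|,|B\cap I_i|/\lambda\}-\ell_i\big)^+\le f_i(H)/k_i .
\]
Multiply by $k_i$, sum over $i\in S$, apply \eqref{eq:forced} and integrate over $z$. This gives
\begin{equation}\label{eq:group}
\sum_{i\in S}\Gamma_i^\lambda(p_S)\le\kappa(\lambda)\,C^*(S)\int p_S .
\end{equation}

\emph{Step 2: one EV.} Fix $\rho>1$. Put $\lambda_0=1/(\rho+h-1)$, $\lambda_1=\rho\lambda_0$ and $\Delta=\lambda_1-\lambda_0=1-h\lambda_0$. Let $p=\sum_{S\ni i}p_S$ and $0<x<|I_i|$.

Choose a subset of $I_i$ of length $x$ on which $p\ge p^{(i)}(x)$. For each $S\ni i$, choose a subset of $I_i$ of length $\lambda_0x$ on which $p_S$ is largest, and delete it from the first set. What is left contains a set $E$ of length $\Delta x$. Since $E$ avoids all the deleted sets,
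\[
\Delta x\;p^{(i)}(x)\le\sum_{S\ni i}\int_Ep_S\le\sum_{S\ni i}\int_{\lambda_0x}^{\lambda_1x}p_S^{(i)}(v)\,dv .
\]
Substitute $v=\lambda x$, multiply by $k_i/(\Delta x)$ and integrate over $x\in[\ell_i,|I_i|]$. We obtain
\begin{equation}\label{eq:ev}
\Gamma_i(p)\le\frac1\Delta\int_{\lambda_0}^{\lambda_1}\sum_{S\ni i}\Gamma_i^\lambda(p_S)\,d\lambda .
\end{equation}

\emph{Step 3.} Sum \eqref{eq:ev} over $i$ and apply \eqref{eq:group}. This proves \eqref{eq:dual} with $\alpha=\Delta^{-1}\int_{\lambda_0}^{\lambda_1}\kappa$, which equals $a_h(\rho)$ or $2a_h(\rho)-1$ in the two cases. Take the infimum over $\rho$.
\end{proof}

For the lower bound we use a theorem of Wang and Wang~\cite{WW}. Suppose that a distribution on $[u,v]$ has a monotone density and a mean $\mu$ with $u+\frac{v-u}h\le\mu\le v-\frac{v-u}h$. Then there are $h$ random variables, each with this distribution, whose sum is $h\mu$ almost surely.

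\begin{lemma}\label{lem:mix}
There are random variables $V_1,\dots,V_h$, each uniform on $(0,ha_h)$, with $\sum_l1/V_l\ge1$ almost surely.
\end{lemma}
\begin{proof}
We use the inequality $\ln\rho\ge2(\rho-1)/(\rho+1)$ for $\rho\ge1$. Together with $a_h(\rho)\to h$ as $\rho\to1$, it gives $a_2=2$. For $h=2$, take $V_2=4-V_1$.

For $h\ge3$, the function $a_h(\rho)$ has slope $1-h/2<0$ at $\rho=1$ and tends to infinity. It therefore has a minimizer $\rho>1$, at which
\[
h\rho\ln\rho=(\rho-1)(\rho+h-1).
\]
The bound on $\ln\rho$ then gives $\rho\ge h-1$. Put $v_1=\rho+h-1$ and $v_0=v_1/\rho$. Then
\begin{gather*}
v_1-v_0=h\ln\rho,\qquad 1/v_0+(h-1)/v_1=1,\\
ha_h=v_1+(h-1)v_0 .
\end{gather*}
If $V$ is uniform on $[v_0,v_1]$, then $1/V$ has a decreasing density on $[1/v_1,1/v_0]$. Its mean is $1/h$, the least value allowed by the cited theorem. So there are $V_1,\dots,V_h$, each uniform on $[v_0,v_1]$, with $\sum_l1/V_l=1$. Use them with probability $(v_1-v_0)/(ha_h)$.

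With the remaining probability $hv_0/(ha_h)$, draw $x$ uniformly from $(0,v_0)$. Set one uniformly chosen coordinate to $v_0-x$ and all others to $v_1+(h-1)x$. The sum of reciprocals is convex in $x$. At $x=0$ it has value $1$ and derivative $(\rho^2-(h-1)^2)/v_1^2\ge0$, so it is at least $1$. Each $V_l$ has density $1/(ha_h)$ on each of $(0,v_0)$, $(v_0,v_1)$ and $(v_1,ha_h)$.
\end{proof}

We now build groups whose prices are martingales on nested intervals, which makes Step~1 nearly tight. Each EV will join $h$ groups whose prices together cover its window.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:h}]
Write $a=a_h$ and fix $\delta>0$.

\emph{Rounding.} For a large integer $N$, let $Z_l=\min\{N,\lceil N/V_l\rceil\}$. Then $\sum_lZ_l\ge N$ and $Z_l\ge N/(ha)$. Put $w_z=1/(z(z+1))$ for $1\le z<N$, and $w_N=1/N$. The probability that $Z_l=z$ is at most $N/(ha\,z(z-1))$ for $1<z<N$, and at most $N/(ha(N-1))$ for $z=N$. So we can fix $N$ large enough that
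\begin{equation}\label{eq:round}
\Pr[Z_l=z]\le(1+\delta)\frac N{ha}\,w_z\qquad\text{for all }l,z .
\end{equation}

\emph{Walks.} Split $[0,1]$ into $h$ equal cells, and repeat down to depth $L$. The cells of depth $L$ are the slots. A \emph{walk from $(Q,z)$} is the following random labeling of the cells inside a cell $Q$. The label of $Q$ is $z$. A cell with label $0$ or $N$ passes it to all its children. Any other cell independently picks a uniform ordered pair of distinct children. The first gets the cell's label plus one, the second gets it minus one, and the rest inherit it. Thus the label of every cell is the average of the labels of its slots.

\emph{Groups and prices.} Create a group $S=(l,R,X)$ for every color $l\le h$, every cell $R$ and every outcome $X$ of the walk from $(R,1)$. Its weight $\pi_S$ is the probability of $X$. Its price $p_S$ is $X/N$ on the slots of $R$ and zero elsewhere. Then $\int p_S=|R|/N$, so
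\begin{equation}\label{eq:budget}
\sum_S\pi_S\int p_S=h(L+1)/N .
\end{equation}

Call a cell $Q\subseteq R$ a \emph{$z$-record} of $S$ if its label is $z$ and all its proper ancestors inside $R$ have smaller labels. Fix a color and a cell $Q$ of depth $g$. Let $\theta_z(g)$ be the total weight of the groups of that color for which $Q$ is a $z$-record.

Along a fixed branch, the labels perform a symmetric random walk, possibly lazy, that is absorbed at $0$ and $N$. Summing over $R\supseteq Q$ shows that $\theta_z(g)$ is the probability that this walk, started at $1$, hits $z$ within $g$ steps. By the gambler's ruin formula it tends to $1/z$. Choose $g_0$, independently of $L$, so that
\begin{equation}\label{eq:theta}
\theta_z(g)\ge\frac1{(1+\delta)z}\qquad(g\ge g_0,\ 1\le z\le N).
\end{equation}
Let $\mu_{l,Q,z}$ be the distribution on these groups that is proportional to weight. Being a record depends only on choices made above $Q$. Hence, under $\mu_{l,Q,z}$, the labeling inside $Q$ is a walk from $(Q,z)$.

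\emph{Coupling.} Suppose that $z_1+\dots+z_h\ge N$. We can couple walks from $(Q,z_1),\dots,(Q,z_h)$ so that their labels sum to at least $N$ on every cell. At a given cell, let $\nu$ walks have labels strictly between $0$ and $N$.

If $\nu\ge2$, pick a uniform list $c_1,\dots,c_\nu$ of distinct children. The $s$th of these walks goes up at $c_s$ and down at $c_{s+1}$, where $c_{\nu+1}=c_1$. Each walk then uses a uniform pair, and every child inherits the sum. If $\nu\le1$, some walk has label $N$ and keeps it below this cell, so the walks may proceed independently.

\emph{EVs.} For each cell $Q$ of depth $g\in[g_0,L]$, consider the following finite experiment. Draw $(Z_l)$, and then coupled walks $X_l$ from $(Q,Z_l)$. For each $l$, draw a group $G_l$ from $\mu_{l,Q,Z_l}$, conditioned on having labeling $X_l$ inside $Q$. Given $Z_l=z$, the group $G_l$ has law $\mu_{l,Q,z}$.

For each outcome, create an uncapped EV with window $Q$ that belongs to exactly $G_1,\dots,G_h$. Its demand is $\gamma|Q|$ times the probability of the outcome, where $\gamma=ha/((1+\delta)^2N)$. The windows are laminar, and the total demand is $\gamma(L-g_0+1)$.

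\emph{Minimum peaks.} We claim that $C^*(S)\le\pi_S$. Every window of an EV in $S$ is a record of $S$. By \eqref{eq:round} and \eqref{eq:theta}, the EVs of $S$ whose window is a given $z$-record $Q$ have total demand
\[
\gamma|Q|\,\Pr[Z_l=z]\,\frac{\pi_S}{\theta_z(g)}\le\pi_S|Q|\,zw_z .
\]
Let $Q'$ be $Q$ with the $(z+1)$-records of $S$ removed. For $z<N$, these records cover at most a fraction $z/(z+1)$ of $Q$, because labels are nonnegative and average to $z$. For $z=N$ there are none. In both cases $|Q'|\ge|Q|\,zw_z$.

Records with the same label are disjoint, and every $(z+1)$-record lies in a $z$-record. So the sets $Q'$ are disjoint. Charging the EVs with window $Q$ evenly on $Q'$ proves the claim.

\emph{Conclusion.} Every EV faces a total price of at least $1$ throughout its window. By Lemma~\ref{lem:dual} and \eqref{eq:budget}, the peak ratio is at least
\[
\frac{\gamma(L-g_0+1)}{h(L+1)/N}=\frac a{(1+\delta)^2}\cdot\frac{L-g_0+1}{L+1}.
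\]
Let $L\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Groups that form a tree}
The groups just constructed overlap freely. Meters in a radial network instead form a \emph{tree}, in which any two groups are nested or disjoint. For laminar windows, this improves the worst case by at most an additive $1+o(1)$.

\begin{theorem}\label{thm:tree}
Let $b_1=1$ and $b_{h+1}=b_h/(1-e^{-b_h})$. For laminar windows and trees with at most $h\ge2$ groups per EV, the supremum of the peak ratio lies in $[b_h,a_h]$. Moreover,
\begin{align*}
b_h&\ge\ln h+\ln\ln h-o(1),\\
a_h&\le\ln h+\ln\ln h+1+o(1).
\end{align*}
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:h}, and $\rho=h\ln h$ gives the estimate of $a_h$.

Define an \emph{$h$-block} to be an uncapped instance of the stated kind on $[0,1]$, divided into equal slots, that has total demand $1$ and $C^*\le1$. It comes with a union of slots $B_S$ for each group, such that $I_i\subseteq\bigcup_{S\ni i}B_S$ for every EV. Its \emph{cost} is $c=\sum_SC^*(S)|B_S|$. Taking the indicators of the sets $B_S$ as prices shows that its peak ratio is at least $1/c$. One EV with window $[0,1]$ and demand $1$ is a $1$-block of cost $1$.

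Given an $h$-block of cost $c$, we build an $(h+1)$-block. Fix a rational $q\in(0,1)$ and an integer $K\ge1$. The only interval of generation $0$ is $[0,1]$. On each interval of generation $g<K$, place a copy of the block, with time scaled to fit and power scaled by $1-q$. The first $q$-fraction of each slot of that copy is an interval of generation $g+1$. On each interval of generation $K$, place one EV with that window and with demand equal to its length. Finally, add a root group containing all EVs.

Let $E_g$ be the union of generation $g$, so that $|E_g|=q^g$. The windows are laminar, the groups form a tree, and the total demand is $\sum_{g<K}(1-q)q^g+q^K=1$. All endpoints are rational, so a common grid of slots exists.

A copy of generation $g$ has a slotted schedule of load at most $1-q$. Compress that schedule into the last $(1-q)$-fraction of each of its slots. It then has load at most $1$ and uses only $E_g\setminus E_{g+1}$. The EVs of generation $K$ use $E_K$. Hence $C^*\le1$.

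Give the root the set $E_K$, and remove $E_K$ from all other sets $B_S$. Every window is still covered. The set $E_K$ fills a fraction $q^{K-g}$ of each slot of a copy of generation $g$. The new cost is therefore
\begin{multline*}
q^K+c\sum_{g<K}(1-q)q^g(1-q^{K-g})\\
=q^K+c\big(1-q^K-K(1-q)q^K\big).
\end{multline*}
Let $q\to1$ and $q^K\to e^{-1/c}$. Then $K(1-q)\to1/c$, and the cost tends to $c(1-e^{-1/c})$. By induction, there are $h$-blocks with cost arbitrarily close to $1/b_h$.

Finally, $e^{b_{h+1}}-e^{b_h}\ge e^{b_h}(b_{h+1}-b_h)\ge b_h\ge1$. Summing gives $b_h\ge\ln h$. Summing again with this bound gives $e^{b_h}\ge\ln((h-1)!)=(1-o(1))\,h\ln h$.
\end{proof}

\section{Numerical Results}\label{sec:num}
Tables~\ref{tab:one} and~\ref{tab:two} evaluate the worst-case formulas proved above. No simulation is involved.

\begin{table}[ht]
\centering
\caption{Optimal global factor for local factor $\alpha$}\label{tab:one}
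\begin{tabular}{l|ccccc}
$\alpha$&1.1&1.25&1.5&2&5\\\hline
common arrival, $m=2$&1.537&1.382&1.268&1.172&1.056\\
common arrival, $m=4$&1.984&1.656&1.441&1.273&1.085\\
common arrival, any $m$&2.638&2.012&1.648&1.386&1.116\\
any arrivals, uncapped&4.275&3.024&2.296&1.773&1.231
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{Worst-case peak ratio for laminar windows}\label{tab:two}
\begin{tabular}{l|cccc}
groups per EV, $h$&2&3&4&5\\\hline
any groups (exact, $a_h$)&2&2.746&3.219&3.565\\
trees (lower bound, $b_h$)&1.582&1.991&2.306&2.561
\end{tabular}
\end{table}

For four stations, the setting simulated in~\cite{AHC}, the best common factor is $256/175\approx1.463$. For uncapped instances with arbitrary arrivals and any number of stations, it is about $1.865$.

The trade-off is asymmetric. With common arrival and many stations, keeping the local peaks within $1+\varepsilon$ of optimal costs a global factor of about $\ln(1/\varepsilon)$. Keeping the global peak within $1+\varepsilon$ costs a local factor of about $1/(2\varepsilon)$.

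\section{Conclusion}\label{sec:conc}
We measured how far separately minimized charging peaks can be from compatible. With common arrival, the worst-case factor is $e/(e-1)$ for any number of stations under one global meter, and $e$ for arbitrary groups. With different arrivals it grows logarithmically in the number $h$ of groups per EV, and it equals $a_h$ for laminar windows.

Three constants remain open. For arbitrary windows, the bounds $a_h$ and $2a_h-1$ differ by a factor below two. For trees with laminar windows, an additive gap of at most $1+o(1)$ remains. For stations under one global meter with both arrival times and binding rate limits, our results place the best common factor between about $1.865$ and $2a_2-1=3$.

\end{document}
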